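# On the fastest consensus attainable with distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a linear consensus network can agree if its coupling is fixed and only the probability distribution of a common processing delay may be chosen. Suppose that zero is a simple Laplacian eigenvalue and that unbounded delays are admitted. The answer then depends on the number of distinct nonzero eigenvalues. With one, consensus can be reached in finite time. With two, the best decay is $\exp(-\Theta(t\log t))$. With three or more, the exponential rate is bounded over all distributions, and for real spectra we determine its supremum up to absolute constants. For bounded delays the supremum is infinite only in the first case, and it obeys an iterated-logarithm law as the nonzero eigenvalues merge.

## 1. Consensus and the choice of delay

Consider $n\ge2$ agents who respond to their differences of opinion after a processing delay:

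$$\dot x(t)=-L\int_{[0,\infty)}x(t-u)\,d\eta(u),\qquad t\ge0. \tag{1}$$

Here $L=D-A$ is the Laplacian of a possibly directed network with nonnegative weights, and $\eta$ is a probability distribution. The initial history $\phi$ is bounded and continuous on $(-\infty,0]$. Throughout we assume:

> **(H)** The eigenvalue $0$ of $L$ is simple.

The other eigenvalues have positive real parts. Let $\pi^*L=0$ and $\langle\pi^*,\mathbf 1\rangle=1$. Atay [2] studies (1) for compactly supported $\eta$ and observes that $\langle\pi^*,x(t)\rangle$ is conserved. The same calculation applies to every $\eta$. Thus the only possible consensus value is $c=\langle\pi^*,x(0)\rangle$, and changing $\eta$ alters neither this value nor the total strength of the feedback. It is natural to ask how much speed can be gained in this way.

For a single discrete delay and a real spectrum, the rate improves by at most the factor $e$ (Qiao and Sipahi [12]), and the best delay is known (Moradian and Kia [9]). Combinations of one delayed and one undelayed term are treated in [10]. In discrete time, Sarlette [13] showed that one memory slot is optimal when only bounds on the spectrum are known. The number of distinct eigenvalues also appears in finite-time averaging with time-varying weights [8]. We have not found a treatment of the optimization over all delay distributions.

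Our upper bounds use the known interpretation of simultaneous stabilization as a problem about omitted values [3, 5, 14]. That theory allows controllers of either sign. The main difficulty here is that $\eta$ must be positive.

Section 2 relates the decay of solutions to the characteristic functions. Sections 3 and 4 divide all networks satisfying (H) into three classes, according to whether the best convergence is in finite time, superexponential, or exponential. Section 5 gives the order of the best exponential rate when the spectrum is real, which includes symmetric coupling. Section 6 returns to bounded delays, where the gain can also exceed $e$ by an arbitrarily large factor.

## 2. Convergence rates and characteristic functions

Write $z(t)=x(t)-c\mathbf 1$. The *rate* $\gamma(\eta)$ is the supremum of those $\gamma$ for which $z(t)=O(e^{-\gamma t})$ for every history. Let $\Gamma$ be the supremum of $\gamma(\eta)$ over all distributions, and $\Gamma_b$ the supremum over compactly supported ones.

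A hat denotes the Laplace transform. We set

$$F=\hat\eta,\qquad \chi_\alpha(s)=\alpha s+F(s),\qquad \mathcal A=\{1/\lambda:\ \lambda\ne0\text{ an eigenvalue of }L\}.$$

Let $r=|\mathcal A|$, let $\ell$ be the least modulus of a nonzero eigenvalue, and put $\varepsilon=\ell\operatorname{diam}\mathcal A$. For a real spectrum $0<\lambda_2\le\dots\le\lambda_n$, we have $\ell=\lambda_2$ and $\varepsilon=1-\lambda_2/\lambda_n$.

In proofs we choose the time unit so that $\ell=1$. We may also construct positive kernels of any finite mass $m$, since $x(t/m)$ then solves (1) for the probability distribution with transform $F(ms)/m$.

Three classical facts will be used repeatedly.

* **(S)** If $f$ is holomorphic in the unit disc and omits $0$ and $1$, then $\log|f(w)|\le(7+\log^+|f(0)|)\frac{1+|w|}{1-|w|}$. This is Schottky's theorem in the form given in [1].
* **(B)** If an entire function $f$ has exponential type at most $T$ and $|f|\le M$ on a line, then $|f|\le Me^{Ty}$ and $|f'|\le MTe^{Ty}$ at distance $y$ from that line [4, Chs. 6, 11].
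* **(W)** Let $\mathcal M_\gamma$ be the convolution algebra of complex measures $\nu$ on $[0,\infty)$ that consist of an atom at $0$ and a density, with $\int e^{\gamma t}d|\nu|<\infty$. Such a measure is invertible if its atom is nonzero and $\hat\nu$ has no zero in $\operatorname{Re}s\ge-\gamma$ [6, Ch. 2].

Solutions may decay faster than the tail of $\eta$, so we must allow $F$ to have poles.

**Lemma 1.** *Suppose $\gamma(\eta)\ge\gamma>0$. Then $F$ extends meromorphically to $\operatorname{Re}s>-\gamma$, and $1/\chi_\alpha$ is holomorphic there for every $\alpha\in\mathcal A$. For distinct $\alpha,\beta\in\mathcal A$ and $d=\alpha-\beta$, there is a holomorphic $g$ on this half-plane with*

$$\chi_\alpha/\chi_\beta=e^{dg},\qquad g(0)=0,\quad g'(0)=1.$$

*If $\zeta$ is a third element of $\mathcal A$, then $e^{dg}$ omits the value $(\alpha-\zeta)/(\beta-\zeta)$.*

*Proof.* Take as constant history an eigenvector $v$ for the eigenvalue $1/\alpha$. Complex histories are allowed by linearity. The solution is $y_\alpha(t)v$, with $c=0$, and transforming (1) gives

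$$1/\chi_\alpha(s)=1-s\hat y_\alpha(s) \tag{2}$$

for large $\operatorname{Re}s$. The right side is holomorphic in $\operatorname{Re}s>-\gamma$, which proves the first assertion. Both $\chi_\alpha/\chi_\beta=1+ds/\chi_\beta$ and its reciprocal are holomorphic, so $g$ exists and has the stated values. Finally,

$$e^{dg}-\frac{\alpha-\zeta}{\beta-\zeta}=\frac{d}{\zeta-\beta}\,\frac{\chi_\zeta}{\chi_\beta}, \tag{3}$$

and the last quotient has no zeros for the same reason. ∎

**Lemma 2.** *Let $\eta$ be a finite positive measure and $\gamma>0$. Suppose that, for each $\alpha\in\mathcal A$, we have $s/\chi_\alpha=\hat\nu_\alpha$ with $\nu_\alpha\in\mathcal M_\gamma$ of total mass zero. Then every solution satisfies*

$$|z(t)|\le C\|\phi\|_\infty\sum_{\alpha\in\mathcal A}\sum_{j=1}^n\int_{(t,\infty)}(1+u)\,d|\nu_\alpha^{*j}|(u).$$

*Proof.* Put $P=I-\mathbf 1\pi^*$. On the generalized eigenspace of $1/\alpha$, write $L^{-1}=\alpha I+N$ with $N$ nilpotent. There

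$$s(sI+FL)^{-1}=L^{-1}\sum_{j=1}^n(-N)^{j-1}(s/\chi_\alpha)^j.$$

Hence $s(sI+FL)^{-1}P=\hat\nu$, where $\nu$ is a combination of the $\nu_\alpha^{*j}$ with matrix coefficients. The function $Y(t)=\nu([0,t])=-\nu((t,\infty))$ is integrable and satisfies $Y(0)=P$ and $Y'=-L\,\eta*Y$.

Extend $\phi$ by zero to $t>0$. Variation of constants gives

$$z(t)=Y(t)\phi(0)-L\int_0^tY(t-u)(\eta*\phi)(u)\,du.$$

Writing $\int_0^t=\int_{-\infty}^t-\int_{-\infty}^0$ and applying Fubini's theorem, we obtain

$$z(t)=Y(t)\phi(0)+\int_{-\infty}^0\big[Y'(t-u)\phi(u)+LY(t-u)(\eta*\phi)(u)\big]\,du.$$

Only values of $Y$ and $Y'$ on $[t,\infty)$ occur, and the estimate follows. ∎

## 3. Limits on the speed of convergence

**Proposition 1.** *If $r\ge2$, there is $a_0=a_0(L)$ such that no distribution gives $z(t)=O(e^{-at\log t})$ for all histories with $a>a_0$. If $r\ge3$, then $\Gamma<\infty$.*

*Proof.* Suppose that the stated decay holds for some $a>0$. The function $g$ of Lemma 1 is then entire. Maximizing $(|s|+1)t-at\log t$ over $t$ shows that $|\hat y_\beta(s)|\le\exp(Ce^{|s|/a})$. By (2), $\operatorname{Re}(dg(s))\le Ce^{|s|/a}$. The Borel–Carathéodory inequality shows that $g$ has exponential type at most $1/a$.

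On the line $\operatorname{Re}s=\sigma:=2/\min(|\alpha|,|\beta|)$ we have $|F|\le1$ and

$$e^{dg}=\frac\alpha\beta\cdot\frac{1+F/(\alpha s)}{1+F/(\beta s)}.$$

Thus $dg$ differs from a constant by at most $2\log2$ on that line. By (B), $|d|=|dg'(0)|\le(2/a)e^{\sigma/a}$, which bounds $a$ in terms of $L$.

Now let $r\ge3$ and $\gamma(\eta)\ge\gamma>0$. The function $f=\frac{\beta-\zeta}{\alpha-\zeta}e^{dg}$ omits $0$ and $1$ in $|s|<\gamma$. The values $f(0)$ and $f'(0)\ne0$ depend only on $L$. By (S), $|f|\le C(L)$ on $|s|\le\gamma/2$, and Cauchy's estimate for $f'(0)$ bounds $\gamma$. ∎

## 4. Finite-time and superexponential consensus

We now reverse Lemma 1 by choosing $g$ first and recovering $F$ from it. To keep the kernel positive, we stay close to a mixture of zero delay and a slowly decaying exponential distribution.

Let $\alpha,\beta$ have positive real parts and modulus at most $1$. Assume that they are both real or are complex conjugates. Put $d=\alpha-\beta$ and $E(w)=(e^{dw}-1)/d$, with $E(w)=w$ if $d=0$.

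**Proposition 2.** *There are a positive measure $\eta$ of mass between $3/4$ and $5/4$, a number $T\ge2$, and a measure $\mu\in\mathcal M_0$ of mass zero supported in $[0,T]$, such that $g=\hat\mu$ satisfies*

$$s/\chi_\alpha=-E(-g),\qquad s/\chi_\beta=E(g). \tag{4}$$

*When $\alpha,\beta$ are real, $T$ and all constants in the proof can be taken to be absolute.*

*Proof.* For small $b>0$, set

$$F_0(s)=\frac14+\frac{3b/4}{s+b},\qquad Q_\zeta(s)=(s+b)(\zeta s+F_0)=\zeta s(s+b)+\frac s4+b.$$

The roots $-\kappa_1,-\kappa_2$ of $Q_\zeta$ satisfy $\kappa_1=4b(1+O(b))$ and $\zeta\kappa_2=\frac14+O(b)$, uniformly for $0<|\zeta|\le1$. Fix $b$ so that

$$\operatorname{Re}\kappa_i\ge3b,\qquad |\zeta(\kappa_2-\kappa_1)|\ge\tfrac15$$

for all $\zeta$ on the segment from $\beta$ to $\alpha$. In the real case an absolute $b$ suffices, and the roots are real.

The inverse transform of $1/Q_\zeta$ is $(e^{-\kappa_1t}-e^{-\kappa_2t})/(\zeta(\kappa_2-\kappa_1))$. Let $v_0(t)$ be its average over $\zeta=\beta+\theta d$, $0\le\theta\le1$. Then $v_0$ is real, $v_0(0)=0$, and $|v_0|\le10$. Put $g_0=s(s+b)\hat v_0$. Integrating $\partial_\zeta\log Q_\zeta=s(s+b)/Q_\zeta$ along the segment gives

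$$e^{dg_0}=Q_\alpha/Q_\beta,\qquad -E(-g_0)=s(s+b)/Q_\alpha.$$

Both identities also hold when $d=0$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. Define

$$\xi(t)=\psi(t-T)v_0(t),\qquad v=v_0-\xi,\qquad g=s(s+b)\hat v.$$

Then $g=\hat\mu$ for $\mu=v'(0)\delta_0+(v''+bv')\,dt$. This measure is supported in $[0,T]$ and has mass $g(0)=0$.

Define the meromorphic function $F$ by the first equation in (4). Then $\chi_\alpha/\chi_\beta=e^{dg}$, and the second equation follows. Moreover, $F$ is real on the real axis, because in the nonreal case conjugation interchanges the two equations.

It remains to show that $F$ is the transform of a positive measure. Let $w=g_0-g=s(s+b)\hat\xi$. The identity $-E(-g)=-E(-g_0)-e^{-dg_0}E(w)$ yields

$$U:=(s+b)(F-F_0)=\frac{Q_\alpha\,\omega}{1-\omega},\qquad \omega=Q_\beta\,\hat\xi\,\frac{E(w)}w.$$

Consequently, at any point $s$ and for sufficiently small $\theta>0$,

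$$|\hat\xi(s)|\le\theta(1+|s|)^{-6}\quad\Longrightarrow\quad |\omega(s)|\le\tfrac12,\quad |U(s)|\le C\theta(1+|s|)^{-2}. \tag{5}$$

For each exponential occurring in $v_0$, integration by parts gives

$$\int_0^\infty\psi(t-T)e^{-(s+\kappa)t}dt=\frac1{(s+\kappa)^7}\int_{T-1}^T\psi^{(7)}(t-T)e^{-(s+\kappa)t}dt. \tag{6}$$

On $\operatorname{Re}s\ge-2b$ we have $\operatorname{Re}(s+\kappa)\ge b$ and $|s+\kappa|\ge(1+|s|)/C$. Hence $|\hat\xi|\le Ce^{-bT}(1+|s|)^{-7}$ there.

For large $T$, (5) shows that $U$ is holomorphic in this half-plane. Inversion along its boundary gives $U=\hat h$ for a real function $h$ with $|h(t)|\le Ce^{-bT}e^{-2bt}$. Therefore $F$ is the transform of

$$\eta=\tfrac14\delta_0+e^{-bt}\Big(\frac{3b}4+\int_0^te^{bu}h(u)\,du\Big)dt.$$

Fix $T$ so large that the bracket lies in $[b/2,b]$. Then $\eta$ is positive and has the required mass. ∎

We arrive at the main result.

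**Theorem 1.** *Assume (H), and allow all probability distributions on $[0,\infty)$.*

1. *If $r=1$, there are a distribution and a time $t_0$ such that $x(t)=c\mathbf 1$ for all $t\ge t_0$ and all histories.*
2. *If $r=2$, there are a distribution and $a>0$ such that $z(t)=O(e^{-at\log t})$ for all histories. The attainable values of $a$ are bounded. In particular, finite-time consensus from all histories is impossible.*
3. *If $r\ge3$, then $\Gamma<\infty$.*

*Proof.* The negative statements are Proposition 1. For $r\le2$, apply Proposition 2 with $\mathcal A=\{\alpha,\beta\}$.

If $r=1$, then $\nu_\alpha=\mu$, and Lemma 2 gives $z(t)=0$ for $t\ge nT$.

If $r=2$, then by (4) each measure in Lemma 2 has the form $\sum_{i\ge1}c_i\mu^{*i}$ with $|c_i|\le C^i/i!$. It belongs to every $\mathcal M_\gamma$, and

$$|z(t)|\le C\|\phi\|_\infty\sum_{i\ge t/T}(1+iT)\frac{C^i}{i!}\le\|\phi\|_\infty\exp\Big(-\frac tT\log t+O(t)\Big).$$

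In both cases a change of time scale normalizes the mass of $\eta$. ∎

The first class contains the complete graphs. The second contains the stars with $n\ge3$, the connected noncomplete strongly regular graphs, and the directed triangle. The path on four vertices already belongs to the third.

## 5. Networks with real spectrum

Suppose that the spectrum is real and $r\ge3$. We measure its closeness to the first two classes by

$$\rho=\frac1\varepsilon\min_\lambda\big(\pi+|\log q_\lambda|\big),\qquad q_\lambda=\frac{\lambda_n(\lambda-\lambda_2)}{\lambda_2(\lambda_n-\lambda)},$$

where $\lambda$ runs over the eigenvalues strictly between $\lambda_2$ and $\lambda_n$. Note that $\rho\ge\pi$.

In the next two proofs $\lambda_2=\alpha=1$, $\beta=1/\lambda_n$, and $d=\varepsilon$. For $\zeta=1/\lambda$, the left side of (3) is $e^{dg}+q_\lambda$. All constants $C$, $C_1$, $C_2$ are absolute.

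**Proposition 3.** $\Gamma\ge C^{-1}\lambda_2\log\rho$.

*Proof.* The undelayed system gives $\Gamma\ge1$, so we may assume that $\rho$ is large. Use the kernel of Proposition 2. Formula (6) continues $\hat\xi$, together with the identities leading to (5), to $\mathbb C\setminus(-\infty,-3b]$.

Let $\gamma\ge1$ and $\operatorname{Re}s\ge-\gamma$. First suppose $|s|\ge C_1e^{T\gamma}$, where $C_1\ge2$. Then $|\arg s|\le2\pi/3$, so $|s+\kappa|\ge|s|/2$ for all $\kappa>0$. By (6), $|\hat\xi(s)|\le Ce^{T\gamma}|s|^{-7}$. For a sufficiently large $C_1$, (5) gives $|F(s)-\frac14|<\frac15$. On the other hand, $|\zeta s+\frac14|\ge\sqrt3/8>\frac15$ for every $\zeta>0$. Thus every $\chi_\zeta(s)$ is finite and nonzero.

Next suppose $|s|\le C_1e^{T\gamma}$. Then

$$|g(s)|\le10T|s||s+b|e^{T\gamma}\le C_2e^{3T\gamma}.$$

Choose $\gamma$ by $C_2e^{3T\gamma}=\rho/2$. We obtain $|dg(s)|<|\log q_\lambda+i\pi|$, and hence $e^{dg(s)}\ne-q_\lambda$.

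By these two cases and (3), for each intermediate $\zeta\in\mathcal A$ the function

$$\chi_\zeta/\chi_\beta=1+(\zeta-\beta)E(g)$$

has no zero in $\operatorname{Re}s\ge-\gamma$. It is the transform of an element of $\mathcal M_\gamma$ whose atom, found by letting $s\to+\infty$, is $\zeta/\beta$. By (W), $s/\chi_\zeta=E(g)\chi_\beta/\chi_\zeta$ satisfies the hypothesis of Lemma 2. So do the two functions in (4). After normalizing the mass, the rate is at least $4\gamma/5$. ∎

**Proposition 4.** $\Gamma\le C\lambda_2\log\rho$.

*Proof.* Otherwise there is a sequence of networks and distributions with rates at least $\gamma$, where $\gamma/\log\rho\to\infty$. Take $g$ from Lemma 1, and let $q$ attain the minimum in the definition of $\rho$.

The function $-e^{dg}/q$ and its reciprocal omit $0$ and $1$. Apply (S) to both in the variable $w=s/(s+2\gamma)$. Since

$$\frac{1+|w|}{1-|w|}\le\frac{|s+2\gamma|^2}{\gamma(\operatorname{Re}s+\gamma)},$$

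we get $|\operatorname{Re}g|\le C\rho(1+|s|)^2$ for $\operatorname{Re}s\ge-3\gamma/4$. The gradient estimate for harmonic functions on unit discs gives

$$|g'(s)|\le C\rho(1+|s|)^2,\qquad \operatorname{Re}s\ge-\gamma/2. \tag{7}$$

For $\operatorname{Re}s\ge0$, positivity of $\eta$ gives $|F|\le1$. If also $|s|>2$, then

$$|e^{dg}|^2-1=\frac{(1-\beta^2)|s|^2+2d\operatorname{Re}(s\bar F)}{|\beta s+F|^2}\ge\frac{d|s|(|s|-2)}{(|s|+1)^2}.$$

Hence $\operatorname{Re}g>0$ in $\operatorname{Re}s>2$. Also, both $B:=\operatorname{Re}g(3)$ and $\operatorname{Re}g(3i)$ are at least $\frac12\log\frac{19}{16}>\frac1{12}$.

Harnack's inequality yields $|g'|\le CB(1+|s|)^2$ for $\operatorname{Re}s\ge3$. Combining this with (7) by the three-lines theorem for $g'/(s-4)^2$, we find

$$|g'(s)|/B\le C(1+|s|)^2\rho^{(3-\operatorname{Re}s)/(3+\gamma/2)},\qquad -\gamma/2\le\operatorname{Re}s\le3.$$

The last factor tends to $1$ locally uniformly. A subsequence of $g/B$ therefore converges on $\mathbb C$ to a polynomial $G$, with $G(0)=0$, $\operatorname{Re}G(3)=1$, and $\operatorname{Re}G\ge0$ in $\operatorname{Re}s>2$. These conditions force $G(s)=s/3$.

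It follows that $1/B=g'(0)/B\to1/3$. But $1/(12B)\le\operatorname{Re}g(3i)/B\to0$, a contradiction. ∎

Together the two propositions determine the order of the optimal rate.

**Theorem 2.** *There is an absolute constant $C$ such that every Laplacian satisfying (H), with real spectrum and $r\ge3$, obeys*

$$C^{-1}\lambda_2\log\rho\le\Gamma\le C\lambda_2\log\rho.$$

## 6. Bounded delays

The kernels of Section 4 have exponential tails, and their transforms have poles. For compactly supported $\eta$ the function $F$ is entire, and $-\gamma(\eta)$ is the largest real part of a zero of the $\chi_\alpha$ [7]. We approach this case through characteristic functions with neither zeros nor poles.

Call an entire function $G$ with $G(0)=0$ *admissible* if $e^{G(s)}-s$ is the Laplace transform of a probability distribution on $[0,\infty)$. Let $T_*$ be the infimum of the exponential types of admissible functions. The transform of a positive measure is singular at its abscissa of convergence, when that is finite [16, Ch. II]. Hence these distributions have all exponential moments.

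For any distribution and $|\alpha-1|\le1/6$, the bounds $|F|\le1$ and $|F'|\le1/(e\operatorname{Re}s)$ give

$$|\chi_\alpha|\ge\frac{|s|}2\quad(\operatorname{Re}s\ge0,\ |s|\ge3),\qquad \Big|\frac{\chi_\alpha'}{\chi_\alpha}\Big|\le\frac3{|s|}\quad(\operatorname{Re}s\ge3). \tag{8}$$

**Proposition 5.** *With $\gamma_E$ denoting Euler's constant, $1\le T_*\le8e^{1-\gamma_E}<12.3$.*

*Proof.* Let $G$ be admissible of type $T$. By (8) and the Paley–Wiener theorem, $G'=\hat p$ for some $p\in L^2$ supported in $[0,T]$. Inverting $(s+F)G'=1+F'$ gives, almost everywhere,

$$p(t)=1-\int_{[0,t]}\Big(u+\int_0^{t-u}p\Big)d\eta(u).$$

On $[0,1]$, the right side maps functions with values in $[0,1]$ to functions with values in $[1-t,1]$. Successive approximation gives $p(t)\ge1-t$ there. Thus $T\ge1$.

For the upper bound we modify the Laplace transform formula for Buchstab's function [15, Ch. III.6], which corresponds to $p=1_{[0,1]}$ in what follows. Take

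$$p(u)=1-2u\ \text{ on }[0,1],\qquad p(u)=u-2\ \text{ on }[1,2],\qquad p(u)=0\ \text{ for }u\ge2.$$

Put $k(u)=(1-p(u))/u$ and $H(s)=s\exp\hat k(s)$. Then $H'/H=\hat p$, so $H$ extends to a zero-free entire function whose logarithm has type at most $2$. As $s\downarrow0$,

$$\hat k(s)=1+3\log2-\gamma_E-\log(2s)+o(1).$$

Hence $m:=H(0)=4e^{1-\gamma_E}$.

The function $k$ is bounded and Lipschitz, and equals $2$ on $[0,1]$. Therefore $H=s+2+\hat f$, where $f$ is the derivative of $\sum_{j\ge1}k^{*j}/j!$ and is exponentially bounded. On $[0,1]$ this series is $2+2u+\cdots$, with positive coefficients, so $f\ge2$ there.

We claim that $f\ge0$ almost everywhere. Differentiating $H'=\hat pH$ gives $H''=\hat RH$, where $R=p*p-up$. With $y=u-\lfloor u\rfloor$, direct calculation gives

$$R(u)=\begin{cases}\frac23y^3,&0\le u<1,\\[2pt] \frac12-\frac16(2y-1)^3,&1\le u<2,\\[2pt] \frac16+\frac16(1-y)(1+7y-5y^2),&2\le u<3,\\[2pt] \frac16(1-y)^3,&3\le u<4,\end{cases}$$

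and $R=0$ afterwards. Thus $R\ge0$, with $R\ge\frac13$ on $[1,2]$ and $R\ge\frac16$ on $[2,3]$.

Inverting $H''=\hat RH$, we obtain $u^2f=R'+2R+R*f$. For $u>1$ this reads

$$u^2f(u)=S(u)+\int_1^uR(u-t)f(t)\,dt,\qquad S(u)\ge R'(u)+2R(u)+2\int_{u-1}^uR.$$

On $(1,2)$, $(2,3)$ and $(3,4)$, respectively, $S$ is at least

$$\tfrac13+\tfrac83(y-y^3),\qquad 2-2y-\tfrac32y^2+\tfrac53y^3,\qquad \tfrac16(1-y)(1-y+2y^2).$$

All three are nonnegative, the second because it decreases to $\frac16$. For $u>4$, clearly $S\ge0$. The Neumann series of this Volterra equation now proves the claim. Consequently $\log(H(ms)/m)$ is admissible, with type at most $2m$. ∎

We need one more classical result, due to Hurwitz and Carathéodory [11, Ch. VI]. If a holomorphic function in the unit disc vanishes exactly at $0$ and omits $1$, then it equals $J\circ\omega$. Here $\omega$ is holomorphic with $|\omega(w)|\le|w|$, and $J(w)=16w+\cdots$ is a fixed holomorphic function in the disc, the modular function. Its use in part 1 below follows [5, Example 2].

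**Theorem 3.** *Assume (H).*

1. *If $r=1$, then $\Gamma_b=\infty$. If $r\ge2$, then $\Gamma_b\le8\ell/\varepsilon$.*
2. *As $\varepsilon\downarrow0$, uniformly over directed and undirected networks of all sizes,*
$$\Gamma_b=\Big(\frac1{T_*}+o(1)\Big)\,\ell\,\log\log\frac1\varepsilon.$$
3. *If the spectrum is real and $r\ge2$, then $\Gamma_b$ lies between absolute positive multiples of $\lambda_2\log\log(16/\varepsilon)$.*

*Proof.* Let $r\ge2$, let $\eta$ have compact support, and suppose $\gamma(\eta)\ge\gamma>0$. Choose $\alpha,\beta\in\mathcal A$ with $|\alpha-\beta|=\varepsilon$. Since $F$ is entire, the function

$$h=(\alpha-\beta)s/\chi_\alpha=1-\chi_\beta/\chi_\alpha$$

vanishes only at $0$ and omits $1$ in $\operatorname{Re}s>-\gamma$. Substituting $s=2\gamma w/(1-w)$ gives $2\gamma\varepsilon\le16$, the bound in part 1.

For part 2, note that $\mathcal A$ lies in the right half-plane, is invariant under conjugation, and contains a point of modulus $1$. All its points are therefore within $2\varepsilon$ of $1$, and (8) applies for small $\varepsilon$.

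*Upper bound.* Suppose that rates of at least $\gamma=a\log\log(1/\varepsilon)$ are attained along a sequence with $\varepsilon\to0$. Fix $0<\theta<1$.

We have $|h|\le C_\theta$ in the strip $|\operatorname{Re}s|\le\theta\gamma$. For $|\operatorname{Im}s|\le\gamma$, this follows from the representation $J\circ\omega$. For $|\operatorname{Im}s|>\gamma$, apply (S) in the disc of radius $\gamma$ about $i\operatorname{Im}s$, at whose center $|h|\le1$ by (8). Using the maximum principle on $|s|\le1$, we conclude that

$$|1/\chi_\alpha(s)|\le\frac{C_\theta}{\varepsilon(1+|s|)}$$

throughout the strip.

Let $\operatorname{Re}s_0=3$. In the disc $|s-s_0|<\theta\gamma-3$ we then have

$$\log|\chi_\alpha(s_0)/\chi_\alpha(s)|\le\log(C_\theta\gamma/\varepsilon).$$

The Borel–Carathéodory estimate for the derivative gives, for small $\varepsilon$,

$$|\chi_\alpha'/\chi_\alpha|\le\frac{C_\theta}\gamma\log\frac1\varepsilon\le e^{\gamma/a},\qquad -\theta^2\gamma\le\operatorname{Re}s\le3.$$

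By (8) and the three-lines theorem, this improves to

$$|\chi_\alpha'/\chi_\alpha|\le\exp\frac{3-\operatorname{Re}s}{a\theta^2}.$$

A subsequence of the functions $\log\chi_\alpha$, normalized to vanish at $0$, thus converges locally uniformly to an entire $G$ of type at most $1/(a\theta^2)$. Along it $F\to e^G-s$. This limit is continuous and equals $1$ at $0$, so the continuity theorem for Laplace transforms shows that $G$ is admissible. Letting $\theta\to1$ gives $a\le1/T_*$.

*Lower bound.* Let $0<a<1/T_*$, and choose an admissible $G$ of type $T<1/a$. Put $\gamma=a\log\log(1/\varepsilon)$. By (8) and (B), $|G'|\le e^{T(3+\gamma)}$ on $\operatorname{Re}s\ge-\gamma$. Moreover,

$$(3+\gamma)e^{T(3+\gamma)}=o(\log(1/\varepsilon)).$$

Integrating $G'$ horizontally from the line $\operatorname{Re}s=3$ and using (8), we find for small $\varepsilon$ that

$$|e^{G(s)}|\ge3\varepsilon(1+|s|),\qquad \operatorname{Re}s\ge-\gamma.$$

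Hence $|\chi_\alpha|=|e^G+(\alpha-1)s|\ge3\varepsilon$ there, for every $\alpha\in\mathcal A$.

Now restrict the distribution to a long bounded interval and renormalize it. Since all exponential moments are finite, the interval can be chosen so that $F$ changes by less than $\varepsilon$ on the whole half-plane. No zeros appear there, so $\Gamma_b\ge\gamma$. This proves part 2.

If $r=1$, the last argument applies with any small positive number in place of $\varepsilon$, which gives $\Gamma_b=\infty$. Part 3 follows from part 2 for small $\varepsilon$, and from $\lambda_2\le\Gamma_b\le8\lambda_2/\varepsilon$ otherwise. ∎

## 7. Concluding remarks

Bounded and unbounded delays can give gains of different orders. Removing two adjacent edges from the complete graph $K_n$ leaves the nonzero eigenvalues $n-3$, $n-1$ and $n$. Here $\Gamma/\lambda_2$ has order $\log n$, whereas $\Gamma_b/\lambda_2\sim T_*^{-1}\log\log n$. For two copies of $K_N$ joined by one edge, the nonzero eigenvalues are $N$ and the roots of $\lambda^2-(N+2)\lambda+2$. The gain then has order $\log\log N$ with unbounded delays, and is at most $8+o(1)$ with bounded ones.

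The distributions constructed above are tuned to the spectrum, and Theorems 2 and 3 concern asymptotic rates rather than transients. We have not determined the value of $T_*$, or the order of $\Gamma$ for nonreal spectra with $r\ge3$.
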